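# Parallelizable Interior-Point Splitting at the Optimal Rate for Block-Structured Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Local–global solvers alternate independent block updates with a quadratic consensus solve. For nonconvex composite programs with nonlinear inequality constraints, Pan recently proved that $K$ such sweeps give a weak-KKT residual $O(K^{-1/3})$, a banded Fritz–John residual $O(K^{-1/4})$, and, under a constraint qualification, a KKT residual $O(K^{-1/3})$. We improve all three rates to $O(K^{-1/2})$, with no logarithmic factor, under the same regularity assumptions and with the same fixed consensus matrix. The nonsmooth terms are arbitrary convex Lipschitz functions, accessed through proximal points and values. For such terms, the best single-loop rate we know of was $O(K^{-2/5})$, even without constraints. Our method, Bundle Interior-Point splitting (BIP), stores a small simplex of cutting planes in each nonsmooth block, and its outputs are strictly feasible for the original problem. Its constants depend polynomially on the ranks of the blocks. A matching lower bound shows that the exponent $1/2$ is optimal for deterministic gradient methods. For $N$ smooth objective blocks and reweighted consensus solves, the Fritz–John rate is $\Theta(\|A\|_2\sqrt{N/K})$, whatever the number of constraints.

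## 1 Introduction

A simulator inside a learning or control loop has to solve many constrained problems quickly. Each problem consists of small pieces, such as elastic elements and contact pairs, that interact through shared coordinates. Local–global methods exploit this structure [2]. One *sweep* updates all pieces in parallel and then reconciles them by solving a linear system.

Pan [1] gave finite-time guarantees for this architecture with nonconvex inequality constraints and nonsmooth objective terms. Without a constraint qualification (CQ), the IP-ADMM method of [1] reaches weak-KKT (w-KKT) points at rate $O(K^{-1/3})$ and banded Fritz–John (b-FJ) points at rate $O(K^{-1/4})$. Under a CQ, a checkpoint variant reaches KKT points at rate $O(K^{-1/3})$. Acceleration gives $O(K^{-2/5})$ for composite problems without constraints [4]. All of these fall short of the $O(K^{-1/2})$ rate of gradient descent on smooth unconstrained problems.

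Can a local–global method recover that rate? We show that it can. The loss in [1] comes from a growing penalty, which shortens steps in every direction. We keep the base proximal weight constant and let each block learn the directions in which it is stiff. A constraint does so through its multiplier, and a nonsmooth term through a simplex of cutting planes. The key observation is that this dual information can be kept when the iterate moves. A move lowers a dual potential by at most a constant times the primal decrease, so the cost of learning amortizes over the run.

Our contributions are as follows.

- **The rate $O(K^{-1/2})$ for all three certificates.** Theorem 4.1 and Corollary 4.2 reduce the sweep complexities $O(\epsilon^{-3})$, $O(\epsilon^{-4})$ and $O(\epsilon^{-3})$ of [1] to $O(\epsilon^{-2})$. They need no polyhedrality, error bound or second derivatives, and only the KKT result needs a CQ. The method is single-loop in the sense of [1]: the cost of an iteration does not depend on $\epsilon$.
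- **Optimality.** Theorem 4.3 matches the exponent. For b-FJ points with smooth objectives and weighted sweeps, it also matches the dependence on $N$ and $\|A\|_2$.

There are two costs relative to [1]. Our constants depend on the ranks of the blocks, which are bounded in the problem families of [1]. We also evaluate each nonsmooth term at the proximal points that we compute.

## 2 Related Work

**Nonconvex splitting.** The problem class, the certificates and the scaling convention used here are from [1], which builds on Yuan's continuation scheme [3]. Li, Deng, Hu and Cui [4] obtain $O(\epsilon^{-5/2})$ with a single-loop augmented Lagrangian method for convex Lipschitz outer functions. This is also the optimal dimension-free order for game stationarity in nonconvex–concave minimax problems [5, 6]. Our result is consistent with those lower bounds because its constant depends on the block ranks. Zhu and Li [7] solve a joint convex subproblem at each step. They obtain $O(K^{-1/3})$ under a local CQ, and $O(K^{-1/2})$ for piecewise linear terms under strict complementarity and a form of LICQ. Lyapunov functions that subtract a dual value from a primal one, as ours does, are familiar from Zhang and Luo [8].

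**Functional constraints and barriers.** Jia and Grimmer [9] find Fritz–John points of nonsmooth problems in $O(\epsilon^{-4})$ subgradient calls. For smooth problems, Hinder and Ye [10] need $O(\epsilon^{-3})$ gradient steps on a log barrier, or $O(\epsilon^{-7/4})$ trust-region steps when Hessians are available and Lipschitz. Like them, we scale curvature with the multipliers. Bounds of $O(\epsilon^{-2})$ *outer* iterations are known for methods that solve a subproblem involving all constraints at each step [11, 12, 13]. Our count includes the work of solving the subproblems. We use the concave constraint models of the moving-balls method [14], and a barrier that vanishes outside a band, as in IPC [15].

**Cutting planes.** Our cut is a homogeneous version of the simplex update of Yamnitsky and Levin [16]. Dong et al. [17] combine blockwise cutting planes with an interior-point method for convex problems. The distinction between moving the iterate and improving the model comes from proximal bundle methods [18]. Davis et al. [19] use cutting planes for weakly convex functions, with an inner loop whose length is logarithmic in the accuracy. Solving each of our convex models from scratch would incur a similar factor. The amortization in Appendix D removes it.

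**Lower bounds.** The order $\epsilon^{-2}$ is optimal for smooth problems in high dimension, even when function values are available [20]. Our lower bound applies the univariate resisting oracle of Chewi, Bubeck and Salim [21] block by block.

## 3 Problem Setting

Let $\mathcal I_{\rm o}$ index $N\ge1$ objective blocks, let $\mathcal I_{\rm c}$ index $M\ge1$ constraint blocks, and put $\mathcal I=\mathcal I_{\rm o}\cup\mathcal I_{\rm c}$. Let $A$ stack the matrices $A_i\in\mathbb R^{n_i\times n_x}$. With $\varphi_i=h_i+\psi_i$, we consider

$$
\min_x\ \sum_{i\in\mathcal I_{\rm o}}\varphi_i(A_ix)\quad\text{s.t.}\quad f_i(A_ix)\ge0\ \ (i\in\mathcal I_{\rm c}),\qquad Cx=d .
$$

The standing assumptions are those of [1].

**Assumption 3.1 (Constraints).** Each $f_i$ has an $L_i$-Lipschitz gradient, and $\|\nabla f_i\|\le M_i$.

**Assumption 3.2 (Feasibility).** We are given $x^1$ with $Cx^1=d$ and $m:=\min_i f_i(A_ix^1)>0$.

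**Assumption 3.3 (Objective).** Each $h_i$ is $D_i$-Lipschitz and has an $H_i$-Lipschitz gradient. Each $\psi_i$ is convex and $C_i^\psi$-Lipschitz, with a computable proximal map. Moreover, $\sum_i\varphi_i(A_ix)\ge0$ for all $x$.

Let $\mathcal I_{\rm n}=\{i\in\mathcal I_{\rm o}:\psi_i\not\equiv0\}$, $r_i=\operatorname{rank}A_i$ and $b_i=r_i+2$. Write $H=\max H_i$, $L=\max L_i$, $G=\max M_i$, and

$$
S_0=\sum_{i\in\mathcal I_{\rm o}}\varphi_i(A_ix^1),\qquad
\widehat G_0=\sum_{i\in\mathcal I_{\rm o}}(D_i+C_i^\psi)^2,
$$

$$
\nu=1+\sum_{i\in\mathcal I_{\rm n}}b_i^3,\qquad
\Delta=1+S_0+\widehat G_0+\log\nu .
$$

**Cost model.** In one *sweep*, each block makes at most one oracle call and does a fixed amount of linear algebra on its own data. For a constraint block, the call returns one value and gradient of $f_i$. For an objective block, it returns one gradient of $h_i$, one proximal point of $\psi_i$, and the value of $\psi_i$ at that point. The blocks communicate through $O(1)$ scalar sums and one consensus solve

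$$
\min_{Cx=d}\ \tfrac12\langle Ax,WAx\rangle-\langle w,Ax\rangle . \tag{1}
$$

A *plain* sweep has $W=I$. This is the consensus solve of [1], whose matrix is factored once. A *weighted* sweep allows any block-diagonal $W\succ0$. To cover both, set

$$
q=\begin{cases}\min\{n_x,\ 1+\sum_{i\in\mathcal I_{\rm n}\cup\mathcal I_{\rm c}}r_i\}&\text{for plain sweeps},\\ 1&\text{for weighted sweeps}.\end{cases}
$$

**Certificates.** A certificate is a tuple $(x,\breve y,v,\iota,\zeta)$ with $Cx=d$, $v_i\in\partial\varphi_i(\breve y_i)$, $f_i(\breve y_i)\ge0$ and $\iota_i\le0$. Put $\alpha=1/(1+\|\iota\|_1)$. Let $\omega$ be the largest $f_i(\breve y_i)$ with $\iota_i\ne0$, or $0$ if $\iota=0$. Following [1], define

$$
\begin{aligned}
\Xi&=\sum_{i\in\mathcal I_{\rm o}}A_i^Tv_i+\sum_{i\in\mathcal I_{\rm c}}\iota_iA_i^T\nabla f_i(\breve y_i)+C^T\zeta,\\
\mathrm{Crit}_{\text{w-KKT}}&=\|Ax-\breve y\|+\|\Xi\|,\\
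\mathrm{Crit}_{\text{KKT}}&=\mathrm{Crit}_{\text{w-KKT}}+\textstyle\sum_i|\iota_if_i(\breve y_i)|,\\
\mathrm{Crit}_{\text{b-FJ}}&=\|Ax-\breve y\|+\alpha\|\Xi\|+\alpha\textstyle\sum_i|\iota_if_i(\breve y_i)|+\omega .
\end{aligned}
$$

In [1], $\omega$ is replaced by an explicit upper bound on it. Our proof likewise bounds it by the width of the wall.

## 4 BIP and Convergence Analysis

**Algorithm design.** We work in the affine space $V=\{Ax:Cx=d\}$, whose direction space is $V_0=A\ker C$. Put $y^1=Ax^1$ and $U_i=\operatorname{range}A_i$. A *stage* of the method has a scale $0<\tau\le\tau_0:=\min\{1,m\}$. It uses

$$
\eta=\tau^2/\nu,\qquad\sigma=\sqrt\eta,\qquad\eta_i=b_i^2\eta\ \ (i\in\mathcal I_{\rm n}),\qquad\eta_i=\theta\ \ (i\in\mathcal I_{\rm c}).
$$

The wall height $\theta$, the wall width $\beta$ and the proximal weight $\rho$ depend on the mode.

| Mode | $\theta$ | $\beta$ | $\rho$ |
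|---|---|---|---|
| Band (b-FJ and KKT) | $\tau^2$ | $\tau$ | $\rho_{\rm b}=\max\{1,H,G^2+L\}$ |
| Weak (w-KKT) | $\max\{1,S_0\}$ | $m$ | $\rho_{\rm w}=\max\{1,H,\theta(G^2/m^2+L/m)\}$ |

Both modes satisfy

$$
\theta\ge\tau^2\ge\eta,\qquad\beta\le m,\qquad\rho\ge\max\{1,\ H,\ \theta(G^2/\beta^2+L/\beta)\}. \tag{2}
$$

*Walls.* Let $\tilde g(s)=\theta\log s$ for $s\ge\beta$, and $\tilde g(s)=\theta(\log\beta+s/\beta-1)$ for $s<\beta$. The wall $g(s)=\tilde g(s)-\theta\log s$ vanishes for $s\ge\beta$. We treat its smooth part as an objective term, by setting $h_i=\tilde g\circ f_i$ for $i\in\mathcal I_{\rm c}$ and $h(u)=\sum_{i\in\mathcal I}h_i(u_i)$. For $i\in\mathcal I_{\rm n}$, put $\phi_i(u)=\psi_i(u)+\sigma\|u-y_i^1\|$. The merit function is

$$
F(u)=h(u)+\sum_{i\in\mathcal I_{\rm n}}\phi_i(u_i)-\theta\sum_{i\in\mathcal I_{\rm c}}\log f_i(u_i).
$$

*Bundles.* A *bundle* for $i\in\mathcal I_{\rm n}$ consists of $b_i$ affine functions $a_{ij}(u,s)$ on $\mathbb R^{n_i}\times\mathbb R$, called *rows*, such that:

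- **(B1)** every row is nonnegative on the epigraph of $\phi_i$;
- **(B2)** the coefficients of $s$ sum to one;
- **(B3)** the restrictions of the rows to $U_i\times\mathbb R$ form a basis of the affine functions on that space.

Thus $\sum_ja_{ij}(u,s)=s-\ell_i(u)$ for an affine function $\ell_i$, and $e_i:=\phi_i-\ell_i\ge0$. One oracle call at a point $z$ yields an affine function $T_i[z]\le\phi_i$ whose error at $z$ is at most $\eta$ (Appendix B).

*State.* The state consists of a *center* $y\in V$ with all $f_i(y_i)>0$, multipliers $\lambda_i>0$ for $i\in\mathcal I_{\rm c}$, and one bundle for each $i\in\mathcal I_{\rm n}$. It defines

$$
\begin{aligned}
\underline f_i(u)&=f_i(y_i)+\langle\nabla f_i(y_i),u-y_i\rangle-\tfrac L2\|u-y_i\|^2,\\
\mathcal L(u)&=h(y)+\langle\nabla h(y),u-y\rangle+\tfrac\rho2\|u-y\|^2+\sum_{i\in\mathcal I_{\rm n}}\ell_i(u_i)-\sum_{i\in\mathcal I_{\rm c}}\lambda_i\underline f_i(u_i).
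\end{aligned}
$$

The Hessian $R$ of $\mathcal L$ has blocks $R_iI$, where $R_i=\rho$ on $\mathcal I_{\rm o}$ and $R_i=\rho+L\lambda_i$ on $\mathcal I_{\rm c}$. We write $\|u\|_R^2=\langle u,Ru\rangle$.

**Algorithm 1 (BIP).** For $\tau=\tau_0,\tau_0/2,\tau_0/4,\dots$, initialize the state as in Appendix B and repeat the following iteration.

1. Compute $p=\arg\min_{u\in V}\mathcal L(u)$ and $E=\|p-y\|_R$.
2. Each $i\in\mathcal I_{\rm c}$ forms the single affine row $a_{i1}(u)=\lambda_i\underline f_i(u)+\frac{L\lambda_i}2\|u-p_i\|^2$, which has no $s$ argument.
3. Let $(z,t)$ be the minimizer, and $\kappa^2$ the minimum, of
$$
\|u-p\|_R^2+\sum_{i\in\mathcal I_{\rm n}\cup\mathcal I_{\rm c}}\sum_j\eta_i\Big(1-\frac{a_{ij}(u_i,s_i)}{\eta_i}\Big)^2\quad\text{over }(u,s)\in V\times\mathbb R^{\mathcal I_{\rm n}}. \tag{3}
$$
Put $\xi_{ij}=1-a_{ij}(z_i,t_i)/\eta_i$.
4. Execute the first case that applies.
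   - **Centering,** if $\kappa>\sigma/4$. With $\gamma=\sigma/(8\kappa)$, multiply each bundle row $a_{ij}$ by $1+\gamma\xi_{ij}$ and each $\lambda_i$ by $1+\gamma\xi_{i1}$.
   - **Cut,** if $T_i[z_i](z_i)>t_i$ for some $i\in\mathcal I_{\rm n}$. Every such block applies (4) below.
   - **Move,** if $E>3\tau$. Set $y\leftarrow z$, and keep all multipliers and bundles.
   - **Output,** otherwise. Record the certificate of Appendix B and end the stage.

For a cut, let $a(u,s)=s-t_i-\langle\nabla T_i[z_i],u-z_i\rangle$, and expand $a=\sum_jc_ja_{ij}$ on $U_i\times\mathbb R$. Rescale $a$ by a positive factor so that the largest coefficient is $c_{j_*}=1$. Then set

$$
a_{ij_*}\leftarrow\Big(1-\frac1{2b_i^2}\Big)a_{ij_*}+\frac a{2b_i^2},\qquad
a_{ij}\leftarrow\Big(1-\frac{c_j}{2b_i^2}\Big)a_{ij}\quad(j\ne j_*). \tag{4}
$$

An iteration costs $O(q)$ sweeps (Lemma C.4). If the target accuracy is known in advance, one stage suffices.

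**Family-level block scaling.** The convention of [1] for refined discretizations implies the following conditions, which are all that we need.

**Assumption 4.1.** Uniformly over a family of instances, $D_i$, $C_i^\psi$, $H_i$, $L_i$, $M_i$, $\varphi_i(A_ix^1)$ and $r_i$ are $O(1)$. In addition, $m=\Theta(1)$, $n_x=O(N)$ and $\|A\|_2=\Omega(1)$.

### 4.1 Convergence of BIP

**Theorem 4.1 (Original-problem rates).** There is an absolute constant $c$ with the following property. Let Assumptions 3.1–3.3 hold, and put

$$
\epsilon_K=\sqrt{c\,q\,\nu\,\Delta/K}.
$$

If $\epsilon_K\le\tau_0$, then Algorithm 1 has recorded a certificate within $K$ sweeps. The latest one has $f_i(A_ix)>0$ for all $i\in\mathcal I_{\rm c}$, and

$$
\begin{aligned}
\text{in band mode:}&\quad\mathrm{Crit}_{\text{b-FJ}}\le\big(4+40\|A\|_2\sqrt{\rho_{\rm b}}\big)\epsilon_K,\qquad\max_i|\iota_if_i(A_ix)|\le12\epsilon_K^2;\\
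\text{in weak mode:}&\quad\mathrm{Crit}_{\text{w-KKT}}\le\big(2+1100\|A\|_2\sqrt{\rho_{\rm w}}\big)\epsilon_K .
\end{aligned}
$$

Under Assumption 4.1, these two residuals are $O(\|A\|_2\sqrt{q\nu N/K})$ and $O(\|A\|_2N\sqrt{q\nu/K})$, with $q=O(N)$ and $\nu=O(1+|\mathcal I_{\rm n}|)$.

For KKT points we need the CQ of [1] only at points where the split variables equal $A_ix$.

**Assumption 4.2 (Uniform Band-MFCQ).** There are $\gamma_{\rm cq},\delta_{\rm cq}>0$ such that every feasible $x$ admits a unit vector $d_{\rm cq}\in\ker C$ with $\nabla f_i(A_ix)^TA_id_{\rm cq}\ge\gamma_{\rm cq}$ whenever $f_i(A_ix)\le\delta_{\rm cq}$.

**Corollary 4.2 (KKT rate).** Suppose also that Assumption 4.2 holds, and let $D_{\rm cq}=2(1+\|A\|_2\widehat G_0^{1/2}/\gamma_{\rm cq})$. If $\epsilon_K\le\min\{\tau_0,\delta_{\rm cq}\}$ and $40\|A\|_2\sqrt{\rho_{\rm b}}\,\epsilon_K\le\gamma_{\rm cq}$, then the latest band-mode certificate satisfies

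$$
\mathrm{Crit}_{\text{KKT}}\le\big(2D_{\rm cq}+57\|A\|_2\sqrt{\rho_{\rm b}D_{\rm cq}}\big)\epsilon_K=O(K^{-1/2}).
$$

Unlike the checkpoint method of [1], the algorithm does not need to know $\gamma_{\rm cq}$ or $\delta_{\rm cq}$.

**Proof sketch.** We define a dual potential $D$ by adding to $\min_V\mathcal L$ the weighted logarithms of the multipliers and of the bundle determinants. Centering steps and cuts raise $D$ by at least $\eta/64$ and leave the center alone. When neither applies, the model is accurate at $z$. A move then lowers $F$ by at least $E^2/4$ and lowers $D$ by at most $4E^2$. Hence $17F(y)-D$ falls at every iteration. Its range is $O(\Delta)$, so a stage ends after $O(\nu\Delta/\tau^2)$ iterations, and its last iteration yields a certificate of accuracy $O(\tau)$. The details are in Appendices C and D.

**Interpretation.** The smooth functions are evaluated only after moves and at the two ends of a stage. A stage makes at most $S_0/(2\tau^2)$ moves, so the number of these evaluations does not depend on $q$, $\nu$ or $M$. If all $\psi_i$ vanish, then $\nu=1$ and $\breve y=Ax$, so the certificate is evaluated at the output point itself.

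### 4.2 Optimality

**Theorem 4.3 (Lower bound).** Let $k,n,K\ge1$ be integers and $N=kn$. Consider a deterministic method that sees each objective term $h_i$ only through its initial value and at most $K$ gradient calls, and then outputs a certificate. There is an instance with scalar blocks, $\psi_i\equiv0$ and $\|A\|_2=\sqrt k$, satisfying all the assumptions above with absolute constants, on which each of the three residuals is at least

$$
\min\Big\{1,\ \|A\|_2\sqrt{N/(K+2)}\Big\}.
$$

This class of methods contains BIP and both methods of [1]. When $q=\nu=1$, the b-FJ bound of Theorem 4.1 is therefore tight simultaneously in $K$, $N$ and $\|A\|_2$.

## 5 Limitations and Conclusion

Local–global splitting can attain the exponent of unconstrained gradient descent in the presence of nonconvex constraints and general convex Lipschitz terms. We prove this for a new algorithm, and the exact rate of IP-ADMM itself remains open.

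We do not know whether the factors $q$ and $\nu$ are necessary. Because of them, dimension-free bounds can be smaller at low accuracy or for large blocks. The analysis assumes exact arithmetic, which matters for the conjugate-gradient steps used with plain sweeps. The numerical constants are not optimized, and we report no experiments.

## A Comparison with Prior Methods

The table gives the order of the number of sweeps that suffices for accuracy $\epsilon\le1$ in the families of [1]. We write $a=\|A\|_2$. The KKT column assumes that $\gamma_{\rm cq}$ and $\delta_{\rm cq}$ are bounded away from zero, so that $D_{\rm cq}=O(a\sqrt N)$.

| Method | w-KKT | b-FJ | KKT |
|---|---|---|---|
| IP-ADMM(-Ckpt) [1], plain | $a^3N^3M^{3/2}\epsilon^{-3}$ | $a^4N^4M^2\epsilon^{-4}$ | $a^3N^4\epsilon^{-3}$ plus start-up |
| BIP, plain | $a^2N^4\epsilon^{-2}$ | $a^2N^3\epsilon^{-2}$ | $a^3N^4\epsilon^{-2}$ |
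| BIP, weighted; or plain with $\psi\equiv0$ | $a^2N^3\epsilon^{-2}$ | $a^2N^2\epsilon^{-2}$ | $a^3N^3\epsilon^{-2}$ |
| BIP, weighted with $\psi\equiv0$ | $a^2N^2\epsilon^{-2}$ | $a^2N\epsilon^{-2}$ | $a^3N^2\epsilon^{-2}$ |

The tuned schedule of [1] changes the leading b-FJ term in the first row to $a^2N^2\epsilon^{-4}$.

## B Explicit Constructions

**Minorants.** Fix $i\in\mathcal I_{\rm n}$ and $z\in\mathbb R^{n_i}$. Let $\mu=\eta/(1+C_i^\psi)^2$, $\bar z=\operatorname{prox}_{\mu\psi_i}(z)$ and $w=(z-\bar z)/\mu$. Let $o$ be the unit vector along $z-y_i^1$, with $o=0$ if $z=y_i^1$. Define

$$
T_i[z](u)=\psi_i(\bar z)+\langle w,u-\bar z\rangle+\sigma\langle o,u-y_i^1\rangle .
$$

**Initial state.** Set $y=y^1$ and $\lambda_i=\theta/f_i(y_i^1)$. For $i\in\mathcal I_{\rm n}$, take an orthonormal basis $o_1,\dots,o_{r_i}$ of $U_i$, put $o_{r_i+1}=0$, and set

$$
a_{ij}(u,s)=\frac{s-T_i[y_i^1](u)-\sigma\langle o_j,u-y_i^1\rangle}{r_i+1}\quad(j\le r_i+1),\qquad a_{ib_i}\equiv\eta_i .
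$$

**Output.** Choose $x$ with $Ax=z$ and $Cx=d$. For $i\in\mathcal I_{\rm n}$, set

$$
\breve y_i=\operatorname{prox}_{\psi_i/\rho}(z_i+\nabla\ell_i/\rho),\qquad v_i=\nabla h_i(\breve y_i)+\nabla\ell_i+\rho(z_i-\breve y_i).
$$

For all other blocks set $\breve y_i=z_i$, with $v_i=\nabla h_i(z_i)$ on $\mathcal I_{\rm o}\setminus\mathcal I_{\rm n}$. For $i\in\mathcal I_{\rm c}$, set

$$
\iota_i=\begin{cases}\min\{0,\ \theta/\beta-\lambda_i\},&f_i(z_i)<\beta,\\0,&f_i(z_i)\ge\beta.\end{cases}
$$

Let $\chi$ stack the vectors $v_i$ and $\iota_i\nabla f_i(z_i)$, and let $P$ be the orthogonal projector onto $V_0$. The plain solve (1) with $w=z+\chi$ returns the point $z+P\chi$ of $V$. Its equality multiplier gives a $\zeta$ with $A^T(P\chi-\chi)=C^T\zeta$. With this $\zeta$, we have $\Xi=A^TP\chi$.

## C Algebraic Lemmas

We repeatedly use the inequality

$$
\log(1+s)\ge s-s^2\qquad(|s|\le1/2). \tag{5}
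$$

**Lemma C.1 (Walls, models and initialization).**

(a) Every $h_i$ with $i\in\mathcal I$ has a $\rho$-Lipschitz gradient. Also, $0\le f_i(u)-\underline f_i(u)\le L\|u-y_i\|^2$.

(b) $F(y^1)=S_0$. For strictly feasible $u\in V$ and each $i\in\mathcal I_{\rm c}$, we have $F(u)\ge g(f_i(u_i))\ge0$.

(c) $T_i[z]\le\phi_i$ and $T_i[z](z)\ge\phi_i(z)-\eta$.

(d) The initial rows form a bundle with $e_i(y_i^1)\le\eta+\eta_i$ and $\|\nabla\ell_i\|\le C_i^\psi+\sigma$.

*Proof.* (a) The derivative $\tilde g'(s)=\theta/\max\{s,\beta\}$ is bounded by $\theta/\beta$ and is $\theta/\beta^2$-Lipschitz. Hence $\tilde g'(f_i)\nabla f_i$ is Lipschitz with constant $\theta(G^2/\beta^2+L/\beta)\le\rho$. For objective blocks, $H_i\le\rho$. The second claim is the descent lemma.

(b) We have $g(s)=\theta(s/\beta-1-\log(s/\beta))\ge0$ on $(0,\beta)$, and $g=0$ on $[\beta,\infty)$. Moreover,

$$
F(u)=\sum_{\mathcal I_{\rm o}}\varphi_i(u_i)+\sigma\sum_{\mathcal I_{\rm n}}\|u_i-y_i^1\|+\sum_{\mathcal I_{\rm c}}g(f_i(u_i)).
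$$

The first sum is nonnegative on $V$, and $f_i(y_i^1)\ge m\ge\beta$.

(c) Since $w\in\partial\psi_i(\bar z)$ and $\|o\|\le1$, we have $T_i[z]\le\phi_i$. Since $\langle w,z-\bar z\rangle\ge0$, the error at $z$ is at most $\psi_i(z)-\psi_i(\bar z)\le\mu(C_i^\psi)^2\le\eta$.

(d) At $z=y_i^1$ we have $o=0$, so $T_i[y_i^1]\le\psi_i$. This gives (B1). Properties (B2) and (B3) are immediate. Finally,

$$
\ell_i(u)=T_i[y_i^1](u)+\frac\sigma{r_i+1}\sum_j\langle o_j,u-y_i^1\rangle-\eta_i ,
$$

which gives both bounds. ∎

Write the rows of a bundle, restricted to $U_i\times\mathbb R$, in any fixed basis. Let $\operatorname{vol}_i$ be the absolute value of their determinant, divided by that of the initial bundle. This ratio does not depend on the basis.

**Lemma C.2 (Cut).** Suppose that $\|(\xi_{ij})_j\|\le1/(4b_i)$ and $T_i[z_i](z_i)>t_i$. Then (4) is well defined and produces a bundle. It leaves $\ell_i$ unchanged on $U_i$, and it raises $\eta_i\log\operatorname{vol}_i$ by at least $\eta/8$.

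*Proof.* Write $b=b_i$ and $\xi_j=\xi_{ij}$. Before rescaling,

$$
a(u,s)=\big(s-T_i[z_i](u)\big)+\big(T_i[z_i](z_i)-t_i\big),
$$

so $a$ is nonnegative on the epigraph of $\phi_i$. Since $a(z_i,t_i)=0$ and $z_i\in U_i$,

$$
\textstyle\sum_jc_j(1-\xi_j)=0 .
$$

The vector $c$ is nonzero and every $1-\xi_j$ is positive. Hence $c$ has entries of both signs, and the rescaling is possible.

After rescaling, the positive entries are at most $1$ and sum to at most $b-1$. The absolute values of the negative entries therefore sum to at most $(b-1)\frac{4b+1}{4b-1}\le b-\frac12$. It follows that

$$
\|c\|^2\le(b-1)+(b-\tfrac12)^2\le b^2,\qquad\Big|\sum_jc_j\Big|=\Big|\sum_jc_j\xi_j\Big|\le\tfrac14 .
$$

In particular $|c_j|/(2b^2)\le1/4$. The new rows are thus nonnegative combinations of the old rows and $a$, which gives (B1). On $U_i\times\mathbb R$, the sum of the rows changes by $(a-\sum_jc_ja_{ij})/(2b^2)=0$. This gives (B2) and the claim about $\ell_i$.

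The matrix expressing the new rows in terms of the old ones is diagonal except in row $j_*$, whose diagonal entry is $1$. Its determinant is $\prod_{j\ne j_*}(1-c_j/(2b^2))>0$, which gives (B3). By (5), the logarithm of this determinant is at least

$$
\frac{1-\sum_jc_j}{2b^2}-\frac{\|c\|^2}{4b^4}\ge\frac3{8b^2}-\frac1{4b^2}=\frac1{8b^2}.
$$

Multiply by $\eta_i=b^2\eta$. ∎

**Lemma C.3 (Determinant bound).** For every bundle and every $u\in U_i$,

$$
\eta_i\log\operatorname{vol}_i\le e_i(u)+b_i^3\eta\log(2+2C_i^\psi/\sigma).
$$

*Proof.* Write $r=r_i$, and let $B=C_i^\psi+\sigma$, which is a Lipschitz constant of $\phi_i$. Represent row $j$ by $(\pi_j,w_j,\varepsilon_j)$. Here $\pi_j$ is its coefficient of $s$, $w_j\in\mathbb R^r$ is its slope in the basis $o_1,\dots,o_r$, and $\varepsilon_j$ is its value at $(u,\phi_i(u))$.

The epigraph contains the cone $\{(u',s):s\ge\phi_i(u)+B\|u'-u\|\}$. Hence (B1) gives $\pi_j\ge0$, $\|w_j\|\le B\pi_j$ and $\varepsilon_j\ge0$. Also $\sum_j\pi_j=1$ and $\sum_j\varepsilon_j=e_i(u)$.

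Expand the determinant along the last column. After the slope columns are divided by $B$, row $j$ of any minor has norm at most $\sqrt2\pi_j$. By the Hadamard and AM–GM inequalities, the determinant has absolute value at most

$$
e_i(u)\,B^r\,2^{(r+1)/2}(r+1)^{-(r+1)} .
$$

In the initial bundle, the last row is $(0,0,\eta_i)$. Subtracting row $r+1$ from the first $r$ rows shows that its determinant has absolute value $\eta_i\sigma^r(r+1)^{-(r+1)}$. Thus $\operatorname{vol}_i\le(e_i(u)/\eta_i)(2B/\sigma)^{b_i}$. Take logarithms and use $\log s\le s$. ∎

**Lemma C.4 (Cost of an iteration).** An iteration costs $O(q)$ sweeps. Initialization and output cost $O(1)$ sweeps.

*Proof.* Step 1 is an instance of (1) with $W=R$. In (3), the variable $s_i$ occurs only in block $i$, and by (B2) the objective is strictly convex in it. Eliminating each $s_i$ locally leaves an instance of (1) with a block-diagonal $W\succeq R$. Everything else is local, apart from three scalar sums: $E^2$, $\kappa^2$ and the number of blocks that cut. This proves the claim for weighted sweeps.

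For plain sweeps, one solve computes $Pw'$ for any $w'$, because the projection of $y+w'$ onto $V$ is $y+Pw'$. The weighted problem (1) amounts to finding $u\in V_0$ with $PWu=P(w-Wy)$. The operator $PW$ is symmetric and positive definite on $V_0$. In exact arithmetic, conjugate gradients solves such a system in at most as many steps as the operator has distinct eigenvalues [22, Theorem 5.4]. Each step uses one local multiplication by $W$, one application of $P$ and two scalar sums, so it is one plain sweep.

There are at most $\dim V_0\le n_x$ distinct eigenvalues. Moreover, $W_i=\rho I$ for $i\notin\mathcal I_{\rm n}\cup\mathcal I_{\rm c}$. Hence $PWu=\rho u$ for every $u\in V_0$ that vanishes on the blocks $\mathcal I_{\rm n}\cup\mathcal I_{\rm c}$. These vectors form a subspace of codimension at most $\sum_{\mathcal I_{\rm n}\cup\mathcal I_{\rm c}}r_i$ in $V_0$. So there are at most $q$ distinct eigenvalues.

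Initialization is local. The output needs one oracle call per block, one solve for $x$ and one solve for $\zeta$. ∎

## D Convergence Analysis of BIP

**Organization.** We fix a stage and use only (2) until the final proofs. Section D.1 shows that every step preserves the requirements on the state, and it bounds the length of the stage. Section D.2 bounds the residuals of the output.

### D.1 Lyapunov Descent

Define

$$
\Lambda=\theta\sum_{i\in\mathcal I_{\rm c}}\Big(1+\log\frac{\lambda_i}\theta\Big),\qquad
D=\min_V\mathcal L+\Lambda+\sum_{i\in\mathcal I_{\rm n}}\eta_i\log\operatorname{vol}_i,\qquad
\Psi=17F(y)-D .
$$

Since $p$ minimizes the quadratic $\mathcal L$ on $V$,

$$
\mathcal L(u)=\mathcal L(p)+\tfrac12\|u-p\|_R^2\qquad(u\in V). \tag{6}
$$

For $\lambda,s>0$ we have $-\lambda s+\theta(1+\log(\lambda/\theta))\le-\theta\log s$, with equality when $\lambda s=\theta$. Therefore

$$
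\mathcal L(y)+\Lambda\le F(y)-\sum_{i\in\mathcal I_{\rm n}}e_i(y_i), \tag{7}
$$

with equality in the initial state. Below, $\sum_{ij}$ runs over all the rows in (3), so that $\kappa^2=\|z-p\|_R^2+\sum_{ij}\eta_i\xi_{ij}^2$.

**Lemma D.1 (Dual ascent).** A centering step or a cut produces a valid state with the same center, and it raises $D$ by at least $\eta/64$.

*Proof.* At a cut, $b_i^2\eta\sum_j\xi_{ij}^2\le\kappa^2\le\eta/16$, so Lemma C.2 applies. The function $\mathcal L$ is unchanged on $V$, and $D$ rises by at least $\eta/8$.

At a centering step, $\gamma<1/2$. Since $\eta_i\ge\eta$, we also have $\gamma|\xi_{ij}|\le\gamma\kappa/\sigma=1/8$. All the factors are positive, so (B1), (B3) and $\lambda_i>0$ persist. The optimality conditions of (3) are

$$
\sum_j\xi_{ij}\,\partial_sa_{ij}=0\quad(i\in\mathcal I_{\rm n}),\qquad R(z-p)-\sum_{ij}\xi_{ij}\nabla_ua_{ij}\perp V_0 ,
$$

where $\nabla_ua_{ij}$ is placed in block $i$. The first condition preserves (B2). Together, the two conditions give, for all $u\in V$ and all $s$,

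$$
\sum_{ij}\xi_{ij}a_{ij}(u_i,s_i)=\sum_{ij}\eta_i\xi_{ij}(1-\xi_{ij})+\langle z-p,R(u-z)\rangle . \tag{8}
$$

By the definitions of $\ell_i$ and of the constraint rows, the new Lagrangian is

$$
\mathcal L^+(u)=\mathcal L(u)-\gamma\sum_{ij}\xi_{ij}a_{ij}(u_i,s_i)+\sum_{i\in\mathcal I_{\rm c}}\gamma\xi_{i1}\frac{L\lambda_i}2\|u_i-p_i\|^2 .
$$

The last sum is at least $-\frac14\|u-p\|_R^2$. Using (6) and (8), we get for $u\in V$

$$
\begin{aligned}
\mathcal L^+(u)&\ge\mathcal L(p)+\tfrac14\|u-p\|_R^2-\gamma\langle z-p,R(u-p)\rangle+\gamma\kappa^2-\gamma\sum_{ij}\eta_i\xi_{ij}\\
&\ge\mathcal L(p)-\gamma^2\|z-p\|_R^2+\gamma\kappa^2-\gamma\sum_{ij}\eta_i\xi_{ij}.
\end{aligned}
$$

The logarithmic terms of $D$ change by $\sum_{ij}\eta_i\log(1+\gamma\xi_{ij})$. By (5), this is at least $\gamma\sum_{ij}\eta_i\xi_{ij}-\gamma^2\sum_{ij}\eta_i\xi_{ij}^2$. Adding the two bounds gives

$$
D^+-D\ge(\gamma-\gamma^2)\kappa^2\ge\sigma\kappa/16\ge\eta/64 .\qquad∎
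$$

**Lemma D.2 (Primal descent).** Suppose that an iteration is a move or an output. Put $\xi_i'=1-\lambda_i\underline f_i(z_i)/\theta$ for $i\in\mathcal I_{\rm c}$. Then

$$
\|\xi'\|\le\tfrac13\sqrt{\eta/\theta},\qquad e_i(z_i)\le\tfrac32b_i^3\eta\quad(i\in\mathcal I_{\rm n}). \tag{9}
$$

Moreover, $z$ is strictly feasible and $F(z)\le F(y)-\frac12E^2+2\tau^2$.

*Proof.* We have $\xi_i'=\xi_{i1}+\frac{L\lambda_i}{2\theta}\|z_i-p_i\|^2$. Since $\kappa^2\le\eta/16$ and $\eta\le\theta$,

$$
\|\xi'\|\le\frac\kappa{\sqrt\theta}+\frac{\kappa^2}{2\theta}\le\frac13\sqrt{\eta/\theta}\le\frac13 .
$$

Hence $f_i(z_i)\ge\underline f_i(z_i)=\theta(1-\xi_i')/\lambda_i>0$.

No block cuts, so $\phi_i(z_i)\le t_i+\eta$ by Lemma C.1(c). Also,

$$
t_i-\ell_i(z_i)=\eta_i\sum_j(1-\xi_{ij})\le b_i^2\eta\,(b_i+\tfrac14).
$$

As $b_i\ge2$, this proves (9).

By (5),

$$
-\theta\log\underline f_i(z_i)=\theta\log\frac{\lambda_i}\theta-\theta\log(1-\xi_i')\le\theta\Big(1+\log\frac{\lambda_i}\theta\Big)-\lambda_i\underline f_i(z_i)+\theta\xi_i'^2 .
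$$

Summing over $i$ and using Lemma C.1(a), we obtain

$$
F(z)\le\mathcal L(z)+\Lambda+\sum_ie_i(z_i)+\eta/9 .
$$

By (6), $\mathcal L(z)\le\mathcal L(y)-\frac12E^2+\eta/32$. Now apply (7), together with $\frac32(\nu-1)\eta+\eta/9+\eta/32\le2\tau^2$. ∎

The constraints contribute a total error of only $\eta/9$ in this proof. This is why $M$ does not enter $\nu$.

Next, define the Lagrangian before linearization,

$$
\mathcal T(u)=h(u)+\sum_{i\in\mathcal I_{\rm n}}\ell_i(u_i)-\sum_{i\in\mathcal I_{\rm c}}\lambda_if_i(u_i).
$$

It is separable, and the gradient of its $i$th term is $R_i$-Lipschitz. We also have

$$
\mathcal L(u)=\mathcal T(y)+\langle\nabla\mathcal T(y),u-y\rangle+\tfrac12\|u-y\|_R^2 .
$$

Put $\delta=\nabla\mathcal T(z)-\nabla\mathcal T(y)-R(p-y)$. Since $\nabla\mathcal L(p)\perp V_0$,

$$
P\nabla\mathcal T(z)=P\delta,\qquad\|\delta\|_{R^{-1}}\le\|z-y\|_R+E,\qquad\|z-y\|_R\le E+\kappa . \tag{10}
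$$

**Lemma D.3 (Moving the center).** A move produces a valid state. It lowers $F(y)$ by at least $E^2/4$, and it lowers $D$ by at most $4E^2$.

*Proof.* Validity and the bound on $F$ follow from Lemma D.2, because $E>3\tau$.

A move leaves $\mathcal T$, $R$ and the logarithmic terms of $D$ unchanged. By (10), the new Lagrangian on $V$ is

$$
\mathcal L^+(u)=\mathcal T(z)+\langle\delta,u-z\rangle+\tfrac12\|u-z\|_R^2\ge\mathcal T(z)-\tfrac12\|\delta\|_{R^{-1}}^2 .
$$

Smoothness of $\mathcal T$ gives $\mathcal T(z)\ge\mathcal L(z)-\|z-y\|_R^2\ge\mathcal L(p)-\|z-y\|_R^2$. Since $\kappa\le\tau/4\le E/12$, (10) bounds the loss in $D$ by

$$
\big(\tfrac{13}{12}\big)^2E^2+\tfrac12\big(\tfrac{25}{12}\big)^2E^2\le4E^2 .\qquad∎
$$

**Proposition D.4 (Length of a stage).** A stage ends within $1200\,\nu\Delta/\tau^2$ iterations, of which at most $S_0/(2\tau^2)$ are moves. Every center satisfies $F(y)\le S_0$.

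*Proof.* Each move lowers $F$ by more than $2\tau^2$, and $F\ge0$. This proves the last two claims. By Lemmas D.1 and D.3, every iteration other than an output lowers $\Psi$ by at least $\eta/64$. It remains to bound the range of $\Psi$.

*Initial value.* The constraint blocks of $\nabla\mathcal L(y^1)$ vanish, because $\tilde g'(f_i(y_i^1))=\lambda_i$. By Lemma C.1(d) and $R\succeq I$,

$$
\mathcal L(y^1)-\min_V\mathcal L\le\tfrac12\|\nabla\mathcal L(y^1)\|^2\le\widehat G_0+\eta|\mathcal I_{\rm n}| .
$$

Equality holds in (7), and $\operatorname{vol}_i=1$. Therefore

$$
D\ge S_0-\widehat G_0-\eta\sum_{\mathcal I_{\rm n}}(2+b_i^2)\ge S_0-\widehat G_0-1 .
$$

So initially $\Psi\le16S_0+\widehat G_0+1\le16\Delta$.

*Lower bound.* Combine $\min_V\mathcal L\le\mathcal L(y)$ with (7) and with Lemma C.3 at $u=y_i$. The terms $e_i(y_i)$ cancel. Since $C_i^\psi\le\widehat G_0^{1/2}$ and $\sigma=\tau/\sqrt\nu$,

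$$
D-F(y)\le\tau^2\log\Big(2\sqrt\nu\,\big(1+\widehat G_0^{1/2}/\tau\big)\Big)\le\log(2\sqrt\nu)+\widehat G_0^{1/2}\le2\Delta .
$$

Thus $\Psi\ge16F(y)-2\Delta\ge-2\Delta$ in every state. The stage therefore has at most $1+64\cdot18\Delta/\eta\le1200\,\nu\Delta/\tau^2$ iterations. ∎

### D.2 Stationarity and Rates

**Lemma D.5 (Output certificate).** The output of a stage is a certificate with $f_i(A_ix)>0$ for all $i\in\mathcal I_{\rm c}$. It satisfies

$$
\|Ax-\breve y\|\le2\tau,\qquad\omega\le\beta,\qquad|\iota_if_i(A_ix)|\le12\theta,
$$

$$
\|\Xi\|\le40\|A\|_2\,\tau\sqrt{\rho+L\|\iota\|_\infty}.
$$

*Proof.* Strict feasibility follows from Lemma D.2. The conditions $\iota\le0$ and $\omega\le\beta$ hold by construction. Since $E\le3\tau$ and $\kappa\le\tau/4$, (10) gives

$$
\|z-y\|_R\le\tfrac{13}4\tau,\qquad\|\delta\|_{R^{-1}}\le\tfrac{25}4\tau .
$$

We compare $\chi$ with $\nabla\mathcal T(z)$ block by block. They agree on the smooth objective blocks.

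*Nonsmooth blocks.* Put $u_i=\breve y_i-z_i$. Proximal optimality gives $\nabla\ell_i-\rho u_i\in\partial\psi_i(\breve y_i)$, so $v_i\in\partial\varphi_i(\breve y_i)$. Using $\ell_i\le\phi_i$ and then this subgradient,

$$
\langle\nabla\ell_i,u_i\rangle-e_i(z_i)\le\phi_i(\breve y_i)-\phi_i(z_i)\le\langle\nabla\ell_i-\rho u_i,u_i\rangle+\sigma\|u_i\| .
$$

Since $\sigma\|u_i\|\le\frac12(\eta+\rho\|u_i\|^2)$, (9) yields $\rho\|u_i\|^2\le2e_i(z_i)+\eta\le4b_i^3\eta$. Hence $\|z-\breve y\|\le2\tau/\sqrt\rho$. On these blocks, $\chi-\nabla\mathcal T(z)$ has norm at most $(H+\rho)\|z-\breve y\|\le4\sqrt\rho\,\tau$.

*Constraint blocks.* Put

$$
k_i=\lambda_if_i(z_i)-\theta=-\theta\xi_i'+\lambda_i\big(f_i(z_i)-\underline f_i(z_i)\big).
$$

By (9), Lemma C.1(a) and $\tau\le\sqrt\theta$,

$$
\|k\|\le\tfrac13\sqrt{\theta\eta}+\|z-y\|_R^2\le11\tau\sqrt\theta\le11\theta .
$$

In particular, $|\iota_i|f_i(z_i)\le\lambda_if_i(z_i)\le12\theta$. We claim that

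$$
\big|\tilde g'(f_i(z_i))-\lambda_i-\iota_i\big|\le|k_i|/\beta . \tag{11}
$$

There are three cases.

- If $f_i(z_i)\ge\beta$, the left side equals $|k_i|/f_i(z_i)$.
- If $f_i(z_i)<\beta$ and $\lambda_i\ge\theta/\beta$, it equals zero.
- Otherwise it equals $(\theta-\lambda_i\beta)/\beta\le-k_i/\beta$.

This proves (11). On the constraint blocks, $\chi-\nabla\mathcal T(z)$ therefore has norm at most $G\|k\|/\beta$, which is at most $11\sqrt\rho\,\tau$ by (2).

*Stationarity.* Inequality (11) also gives $\lambda_i\le|\iota_i|+12\theta/\beta$. By (2), it follows that $R_i\le13\rho+L\|\iota\|_\infty$ for every block. Consequently,

$$
\|P\chi\|\le\|\delta\|+15\sqrt\rho\,\tau\le\big(\tfrac{25}4\sqrt{13}+15\big)\tau\sqrt{\rho+L\|\iota\|_\infty}.
$$

The constant is below $40$, and $\Xi=A^TP\chi$. ∎

**Proof of Theorem 4.1.** By Proposition D.4 and Lemma C.4, a stage costs at most $c_0q\nu\Delta/\tau^2$ sweeps, for an absolute constant $c_0$. All stages down to scale $\tau$ together cost at most $\frac43$ of this amount.

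Take $c=16c_0/3$. If $\epsilon_K\le\tau_0$, some stage has its scale in $(\epsilon_K/2,\epsilon_K]$, and that stage ends within $K$ sweeps. The latest output therefore has scale $\tau\le\epsilon_K$. We apply Lemma D.5 to it.

In band mode, $L\le\rho_{\rm b}$, so

$$
\|\Xi\|\le40\|A\|_2\,\tau\sqrt{\rho_{\rm b}(1+\|\iota\|_1)}. \tag{12}
$$

Hence $\alpha\|\Xi\|\le40\|A\|_2\sqrt{\rho_{\rm b}}\,\tau$. Also $\alpha\sum_i|\iota_if_i(z_i)|\le\omega\le\tau$ and $\theta=\tau^2$. This gives both band-mode bounds.

In weak mode, Lemma D.2 and Proposition D.4 give $F(z)\le S_0+2\le3\theta$. By Lemma C.1(b), $g(f_i(z_i))\le3\theta$, which forces $f_i(z_i)\ge e^{-4}\beta$. Therefore

$$
L|\iota_i|\le12e^4L\theta/\beta\le12e^4\rho_{\rm w}.
$$

Since $40\sqrt{1+12e^4}<1100$, the w-KKT bound follows.

Under Assumption 4.1, we have $\Delta=O(N)$, $\rho_{\rm b}=O(1)$ and $\rho_{\rm w}=O(N)$. Substituting these gives the family bounds. ∎

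**Proof of Corollary 4.2.** Put $X=1+\|\iota\|_1$. By (12) and the hypothesis on $\epsilon_K$,

$$
\|\Xi\|\le\gamma_{\rm cq}\sqrt X\le\gamma_{\rm cq}(X+1)/2 .
$$

Every $i$ with $\iota_i\ne0$ has $f_i(A_ix)\le\tau\le\delta_{\rm cq}$. Moreover, $\|v_i\|\le D_i+C_i^\psi$. Taking the inner product of $\Xi$ with $d_{\rm cq}$ gives

$$
\gamma_{\rm cq}(X-1)\le\|A\|_2\widehat G_0^{1/2}+\gamma_{\rm cq}(X+1)/2 .
$$

Hence $X\le D_{\rm cq}+1\le2D_{\rm cq}$. The consensus, stationarity and complementarity terms are then at most $2\tau$, $40\|A\|_2\tau\sqrt{2\rho_{\rm b}D_{\rm cq}}$ and $D_{\rm cq}\tau$, respectively. Add them and use $D_{\rm cq}\ge2$. ∎

## E Proof of the Lower Bound

**Proof of Theorem 4.3.** Take $x\in\mathbb R^{n+1}$ and $x^1=0$, with no equality constraints. Each of the first $n$ coordinates is selected by $k$ objective blocks. A single constraint block selects the last coordinate and has $f\equiv1$. Then $\|A\|_2=\sqrt k$ and $m=1$. Assumption 4.2 holds vacuously with $\gamma_{\rm cq}=1$ and $\delta_{\rm cq}=1/2$. All Lipschitz bounds given to the method equal $1$.

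Let $\varepsilon=(K+2)^{-1/2}$. Run the method, reporting $h_i(0)=1$ and answering every derivative query with $-\varepsilon$. Let $Q_i$ consist of $0$, the query points of block $i$, and the output point $\breve y_i$. Then $|Q_i|\le K+2$. Define $h_i$ by $h_i(0)=1$ and

$$
h_i'(u)=\begin{cases}-\varepsilon,&u\le0,\\-\max\{0,\ \varepsilon-\operatorname{dist}(u,Q_i)\},&u>0.\end{cases}
$$

This derivative is $1$-Lipschitz and is bounded by $1$ in absolute value. It equals $-\varepsilon$ on $Q_i$, so the instance reproduces the run. Moreover, $\int_0^\infty|h_i'|\le|Q_i|\varepsilon^2\le1$, so $h_i\ge0$. All the assumptions therefore hold.

The certificate must have $v_i=h_i'(\breve y_i)=-\varepsilon$. The first $n$ coordinates of $\Xi$ thus equal $-k\varepsilon$, and

$$
\|\Xi\|=k\varepsilon\sqrt n=\|A\|_2\sqrt{N/(K+2)} .
$$

This bounds the w-KKT and KKT residuals from below. For the b-FJ residual there are two cases. If $\iota=0$, then $\alpha=1$ and the same bound applies. If $\iota\ne0$, then $\omega=1$. ∎
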